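# Vanishing Gradients in Space: Node Gates Are Diffusive, Edge Gates Are Ballistic

Claude

*Autonomous unpublished manuscript*

**Abstract**—Graph recurrent neural networks (GRNNs) have to carry gradients across the graph as well as across time. Ruiz, Gama and Ribeiro called the failure to do so *vanishing gradients in space*, and proposed node and edge gates as remedies. We determine what these gates can achieve with normalized filters and monotone nonlinearities. For every undirected graph, every pair of nodes and every fixed number $K\ge4$ of filter taps, we find, up to constant factors, the number of steps that a node-gated GRNN needs to produce a gradient of constant size between the two nodes. It is the value of a convex program containing a *squared* commutator norm, and an ungated ReLU GRNN already attains it. The square separates the gating mechanisms. On a binary tree of depth $d$, the best root-to-leaf gradient after $T$ steps is at most $2^{-d/2}$ for linear time-gated GRNNs. With node gates it has matching bounds of the form $\exp(-\Theta(d^2/T))$, whatever the width and the filter length. With edge gates it equals one at $T=5d$. The same quadratic separation appears on every graph with edge weights bounded below, after an arbitrarily small perturbation of its shift operator.

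## I. Introduction

Graph recurrent neural networks process time-varying graph signals by updating a hidden state with graph convolutions [1]–[3]. As in any recurrent architecture, the dependencies they can learn are limited by products of state Jacobians [4]. On a graph it is not enough for such a product to have a large norm. For the state at node $u$ to affect the state at a distant node $v$, the particular block that links $u$ to $v$ has to be large.

Ruiz, Gama and Ribeiro [1] identified this difficulty and named it vanishing gradients in space. They organized gating into time, node and edge gates, and gave heuristic and experimental evidence that the last two help with long range dependencies. Their theorems concern another property, namely stability to graph perturbations when the filters are normalized. This leaves open the question behind the architecture: while the filters remain normalized, how far and how fast can each type of gate move a gradient?

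We answer this question by optimizing over all widths, filter taps, gate values and inputs. Call *horizon* the first time at which the Jacobian block from $u$ to $v$ can reach norm $1/2$. Our first contribution is a characterization of the node-gated horizon on every undirected graph (Theorem 1). Our second is a strict hierarchy on trees: linear time-gated GRNNs never reach the leaves, node gates need order $d^2$ steps to travel a distance $d$, and edge gates need order $d$ (Theorem 2 and Proposition 2). The quadratic lower bound holds even if a single filter spans the entire tree. Our third contribution is that every graph shift operator is arbitrarily close to one on which the node-gated horizon is at least quadratic (Theorem 3). Fast transport without edge gates is therefore never robust to additive errors in the graph.

Related work includes the literature on over-squashing [5], where node-to-node Jacobians are estimated through powers of the shift operator, curvature, effective resistance and commute time [6]–[8]. Over-squashing is linked to vanishing gradients in [9], and norm-preserving convolutions are developed in [10]. The routing of signals is studied with position observables in [11]. To our knowledge, these works neither determine the optimal Jacobian over all normalized networks nor separate node gates from edge gates. The closest qualitative results are that a norm-constrained network with monotone activations and unit gradient norm everywhere must be linear [12], and that disorder obstructs linear quantum walks [13].

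Several of our tools come from other areas. The square in Theorem 1 has a precedent in bomb query complexity, which is the square of quantum query complexity [14]. Our construction borrows the catalyst argument of [15], amplitude amplification [16], the Zeno sign flip of [17], the Hadamard encoding of [18] and the idea of phase estimation [19]. The Gaussian bound uses exponential weights in the manner of Davies [20]. Theorem 3 relies on the real version [21] of Lin's theorem on almost commuting matrices [22], through a reformulation with projections that goes back to Davidson [23].

Section II sets up the problem, Section III characterizes the horizon, and Section IV compares the gating mechanisms. Section V concludes. The proofs are in the appendices.

## II. Gated GRNNs and Gradients in Space

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_*$ for the nuclear norm, $e_j$ for the canonical vectors, and $[Y,Z]=YZ-ZY$. The letter $C$ denotes absolute constants that may change between occurrences.

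### A. Gated GRNNs

Let $S\in\mathbb R^{N\times N}$ be a symmetric graph shift operator (GSO) with $\|S\|\le1$. Its nonzero off-diagonal entries $s_{jk}$ are the edge weights. The hidden state $z_t\in\mathbb R^N\otimes\mathbb R^H$ has $H$ features per node, and an $N\times N$ matrix $Y$ acts on it as $Y\otimes I$. A filter bank with $K$ taps and its frequency response are
$$B(S)=\sum_{k=0}^{K-1}S^k\otimes B_k,\qquad B(\lambda)=\sum_{k=0}^{K-1}\lambda^kB_k .$$
Given inputs $x_t$, the gated GRNN of [1] computes
$$z_t=\sigma\Big(\hat{\mathcal Q}_t\{A(S)x_t\}+\check{\mathcal Q}_t\{B(S)z_{t-1}\}\Big).\tag{1}$$
The forget gate $\check{\mathcal Q}_t$ replaces $B(S)$ by one of the following operators.

- **Time gating:** $q_tB(S)$, with $q_t\in[0,1]$.
- **Node gating:** $\operatorname{diag}(q_t)B(S)$, with $q_t\in[0,1]^N$. We also allow a separate gate for each feature of each node.
- **Edge gating:** $B(S\odot Q_t)$, with $Q_t\in[0,1]^{N\times N}$. We require $Q_t$ to be symmetric and $\|S\odot Q_t\|\le1$.

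We work under three assumptions.

**AS1.** The state filter is normalized: $\|B(\lambda)\|\le1$ for all $\lambda\in[-1,1]$.

**AS2.** The pointwise nonlinearity $\sigma$ is nondecreasing and 1-Lipschitz.

**AS3.** The gates do not depend on the hidden states $z_t$.

AS1 is the multi-feature form of the normalization used in the stability theorems of [1]. AS2 covers ReLU, tanh, the sigmoid and the identity. AS3 holds in [1], where the gates come from auxiliary GRNNs driven by the input. We do not otherwise restrict how gates are generated.

### B. Gain and horizon

Let $J_T=\partial z_T/\partial z_0$, and let $[J_T]_{vu}$ be its block from the features of $u$ to those of $v\ne u$. With no gates, time gates or node gates, the chain rule gives
$$J_T=D_TB(S)\cdots D_1B(S),\qquad D_t\text{ diagonal},\quad 0\preceq D_t\preceq I.\tag{2}$$

**Definition 1 (Gain and horizon).** Fix $S$ and $K$. The *gain* $G_T(u,v)$ of a class of GRNNs is the supremum of $\|[J_T]_{vu}\|$ over all its members satisfying AS1–AS3, of any width, and over all gate values, inputs and initial states. The *horizon* is
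$$\tau(u,v)=\inf\{T\ge1:\ G_T(u,v)\ge1/2\}.$$

The superscript "node" refers to GRNNs with no gates, time gates or node gates. The superscript "edge" refers to edge-gated GRNNs. The superscript "time" refers to time-gated GRNNs that are *linear*, meaning that $\sigma$ is the identity.

The difference between two trajectories with the same inputs and gates also evolves by a product of the form (2), with difference quotients in place of derivatives. Our upper bounds on the gain therefore also apply to finite changes of the state at $u$.

## III. Horizon of GRNNs

The horizon is governed by the following convex program.

**Definition 2 (Transport cost).** A matrix $W\in\mathbb R^{N\times N}$ is *feasible* if the diagonal of $[S,W]$ equals $e_v-e_u$. For $\kappa\in[1,\infty]$, let
$$\Gamma_\kappa(u,v)=\min_{W\text{ feasible}}\Big\{\|[S,W]\|_*^2+\frac{\|W\|_*}{\kappa}\Big\},\tag{3}$$
with $\Gamma_\kappa=\infty$ if no matrix is feasible.

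Replacing $W$ by its antisymmetric part symmetrizes $[S,W]$ and increases neither norm, so $W$ can be taken antisymmetric. Feasibility then says that the numbers $2s_{jk}W_{jk}$ form a unit flow from $u$ to $v$. The nuclear norm dominates the $\ell_1$ norm of the diagonal, so $\Gamma_\kappa\ge4$.

**Theorem 1 (Horizon of GRNNs).** *Let $u\ne v$ be nodes of a connected graph, and let $\gamma=\min\{K,(1-\|S\|^2)^{-1/2}\}$. For all $K\ge4$ and $T\ge1$,*
$$1-\frac{C\,\Gamma_K(u,v)}{T}\ \le\ G^{\rm node}_T(u,v)\ \le\ \sqrt{\frac{32\,T}{\Gamma_{\gamma K}(u,v)}}.\tag{4}$$
*The upper bound holds for every $K\ge1$. The lower bound is achieved by an ungated ReLU GRNN with a constant input. Consequently,*
$$\frac1{128}\max\Big\{\Gamma_\infty,\frac{\Gamma_K}{\gamma}\Big\}\ \le\ \tau^{\rm node}(u,v)\ \le\ C\,\Gamma_K .\tag{5}$$

*Proof.* See Appendices A and B. ∎

The two sides of (5) agree up to constants independent of the graph when $K$ is fixed, when $\|S\|$ is bounded away from one, and in the limit $K\to\infty$. In all these cases, time and node gates shorten the optimal horizon of a ReLU GRNN by at most a constant factor.

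The two terms of (3) have different origins. The term $\|W\|_*/K$ is a travel time, and the minimum of $\|W\|_*$ alone is dual to Connes' spectral distance [24]. The term $\|[S,W]\|_*$ measures the steering that convolutions cannot provide and that is left to the matrices $D_t$. These matrices can steer only by attenuating. To keep the attenuation bounded they must act in many small increments, which produces the square.

The next proposition makes the cost easy to estimate.

**Proposition 1.** *If $F$ is diagonal and $P\neq F$ commutes with $S$, then*
$$\Gamma_\infty(u,v)\ge\frac{(F_{vv}-F_{uu})^2}{\|F-P\|^2}.\tag{6}$$
*If $u$ and $v$ are joined by a path of $d$ edges whose weights have modulus at least $s$, then $\Gamma_K(u,v)\le5d^2/s^2$.*

*Proof.* See Appendix C. ∎

The square does not always dominate. On the path with nodes $0,\dots,d$, let $V=\sum_{k=1}^de_ke_{k-1}^{\mathsf T}$ and $S=(V+V^{\mathsf T})/3$. For $W=3V^{\mathsf T}$ we get $[S,W]=e_de_d^{\mathsf T}-e_0e_0^{\mathsf T}$, so
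$$\Gamma_K(0,d)\le4+3d/K.\tag{7}$$
An ungated GRNN with four taps thus crosses a uniform path in $O(d)$ steps. The next section shows that branching and small perturbations both destroy this behavior.

## IV. Separation of the Gating Mechanisms

### A. Time gating

In a linear time-gated GRNN, $J_T$ is $B(S)^T$ multiplied by a number in $[0,1]$. If $E_\lambda$ are the spectral projections of $S$, this gives
$$G_T^{\rm time}(u,v)\le\sum_\lambda|[E_\lambda]_{vu}|,$$
a bound that does not improve with $T$, $K$ or $H$.

Suppose that $S$ is one third of the adjacency matrix of the complete binary tree of depth $d$, that $u$ is the root, and that $v$ is a leaf. By symmetry, $J_T$ maps a unit signal at the root to a signal of norm at most one that is equal at all $2^d$ leaves. Hence
$$G_T^{\rm time}(u,v)\le2^{-d/2}\qquad\text{for all }T.\tag{8}$$

### B. Node gating

Node gates can break this symmetry, but only at the speed of a diffusion.

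**Theorem 2 (Node gates are diffusive).** *On the binary tree above, for all $K$ and $T$,*
$$G_T^{\rm node}(u,v)\le3\exp\Big(-\frac{d^2}{1152\,T+24\,d}\Big).\tag{9}$$
*For $K\ge2$ and $T\ge2d$, a linear GRNN with two features and one gate per node achieves*
$$\|[J_T]_{vu}\|\ge\exp(-72\,d^2/T).\tag{10}$$
*In particular, $\tau^{\rm node}(u,v)=\Theta(d^2)$ uniformly in $K\ge2$.*

*Proof.* See Appendix D. ∎

Comparing (8) with (10) confirms the proposal of [1]: in a linear recurrence, node gates turn an exponentially small gradient into one of constant size. By (9), however, the gradient remains exponentially small in $d$ as long as $T=O(d)$.

The proof of (9) only requires the linear maps to be contractions that commute with the automorphisms of the tree, and they may change at each step. The bound therefore also covers normalized deep graph neural networks with monotone activations, including those with global filters or global averaging.

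### C. Edge gating

Edge gates change the shift operator itself, so they can steer without attenuating.

**Proposition 2 (Edge gates are ballistic).** *Suppose that $u$ and $v$ are joined by a path of $d$ edges whose weights have modulus at least $s$. Then a linear edge-gated GRNN with $H=2$ and $K=4$ achieves*
$$\|[J_T]_{vu}\|=1\qquad\text{at }T=\lceil\pi/(2s)\rceil\,d.$$

*Proof.* See Appendix C. ∎

On the binary tree this is $T=5d$. For nodes at distance $d$, locality forces $\tau^{\rm edge}\ge d/(K-1)$, while Theorem 1 and Proposition 1 give $\tau^{\rm node}=O(d^2/s^2)$ when all weights have modulus at least $s$. For fixed $K$ and $s$, the quadratic separation is thus the largest possible.

### D. Perturbed graphs

The authors of [1] suggested edge gates for graphs with noisy or spurious edges. The next theorem proves that small errors in the GSO can create the quadratic separation on any graph.

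**Theorem 3 (Separation near every graph).** *For every $\varepsilon\in(0,1]$ there is an integer $L=L(\varepsilon)$ with the following property. For every connected graph with GSO $S$ and every node $u$, there is a real symmetric $\tilde S$ with*
$$\|\tilde S\|\le1,\qquad\|\tilde S-S\|\le\varepsilon,$$
*such that the following holds for GRNNs running on $\tilde S$. Let $v$ be at distance $d\ge2L$ from $u$ in the original graph, and let $m=\lfloor d/L\rfloor$. Then, for all $K$ and $T$,*
$$G^{\rm time}_T=0,\qquad G_T^{\rm node}\le3\exp\Big(-\frac{m^2}{1152\,T+24\,m}\Big),\qquad\tau^{\rm node}\ge\frac{m^2}{128}.\tag{11}$$
*If, in addition, $K\ge4$ and the weights of $S$ on a shortest path from $u$ to $v$ have modulus at least $s\ge2\varepsilon$, then*
$$\tau^{\rm node}\le Cd^2/s^2,\qquad\tau^{\rm edge}\le\lceil\pi/s\rceil\,d.\tag{12}$$

*Proof.* See Appendix E. ∎

The length $L$ does not depend on the size, the degrees or the topology of the graph. Since (11) holds for all filter taps, retraining on $\tilde S$ does not help. The perturbation is additive, unlike the relative perturbations of [1], and it may introduce weak edges and self-loops of either sign. It is also chosen adversarially. On a path, random noise is enough.

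**Proposition 3.** *Fix $\varepsilon\in(0,1/3]$ and $\delta\in(0,1)$. Add independent self-loop weights, uniform on $[-\varepsilon,\varepsilon]$, to the path in (7). There is $c=c(\varepsilon,\delta)>0$ such that, for each $d$, with probability at least $1-\delta$ we have $\tau^{\rm node}(0,d)\ge cd^2$ for all $K$.*

*Proof.* See Appendix E. ∎

**Remark 1.** If AS1 is relaxed to $\|B(\lambda)\|\le\beta$, the upper bounds on the gain are multiplied by $\beta^T$. Crossing the tree in $O(d)$ steps without edge gates then requires $\beta^T=e^{\Omega(d)}$, and this is the factor that the stability analysis of [1] avoids by normalizing. Nonmonotone activations and gates that depend on the hidden state are outside our analysis.

**Remark 2.** The positive results exhibit parameters and gate sequences, and make no claim about training. In Theorem 1, the taps and the input depend on $S$, $u$, $v$ and $T$, and the width is polynomial in $N$, $K$ and $T$. On graphs without self-loops, the gates of Proposition 2 are limits of the attention form $\operatorname{sigmoid}(a_j+a_k)$ used in [1]. If there are self-loops, the gates must also be able to close them.

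## V. Conclusions

We have given a quantitative theory of vanishing gradients in space for normalized GRNNs. One convex program determines the node-gated horizon on every undirected graph, and its squared term is the price of steering by attenuation. On trees, and near every graph, this price makes node gates and monotone nonlinearities diffusive, regardless of width and filter length. Edge gates avoid it with two features and four taps. Directed graphs, filters with fewer than four taps, and the removal of the factor $\gamma$ from (5) remain open.

## Appendix A: Proof of Theorem 1, Upper Bound on the Gain

**Lemma 1.** *Under AS1, $\|[Y,B(S)]\|\le16\gamma K\|[Y,S]\|$ for all $Y\in\mathbb R^{N\times N}$.*

*Proof.* Let $m=K-1$ and $\rho=\cosh(1/K)$. A real polynomial of degree at most $m$ that is bounded by one on $[-1,1]$ is bounded on $[-\rho,\rho]$ by the Chebyshev value $\cosh(m/K)<2$. Applying this to $a^{\mathsf T}B(\lambda)b$ for unit vectors $a,b$ gives $\|B(\lambda)\|\le2$ on $[-\rho,\rho]$.

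Put $S_1=S/\rho$ and $r=\|S_1\|$. Then
$$1-r^2\ge\max\{1-\|S\|^2,\tanh^2(1/K)\}\ge1/(4\gamma^2).$$
The matrix $U=S_1+\mathrm i\sqrt{I-S_1^2}$ is unitary. The power series of $1-\sqrt{1-x^2}$ has nonnegative coefficients, and $\|[Y,S_1^j]\|\le jr^{j-1}\|[Y,S]\|$. Therefore
$$\|[Y,U]\|\le\Big(1+\frac r{\sqrt{1-r^2}}\Big)\|[Y,S]\|\le3\gamma\|[Y,S]\|.$$

The polynomial $p(\zeta)=\zeta^mB(\rho(\zeta+\zeta^{-1})/2)=\sum_{j=0}^{2m}p_j\zeta^j$ has norm at most $2$ on the unit circle, and $B(S)=U^{-m}p(U)$. Setting $p_j=0$ for $j>2m$, we have
$$[Y,p(U)]=\sum_{j,k=0}^{2m-1}U^j[Y,U]U^k\otimes p_{j+k+1}.$$
Up to the order of its columns, the block matrix $(p_{j+k+1})_{j,k}$ is a submatrix of the operator of multiplication by $p$ on the circle. Its norm is thus at most $2$. The block row $(U^j)_j$ and the block column $(U^k)_k$ have norm $\sqrt{2m}$. Hence $\|[Y,p(U)]\|\le4m\|[Y,U]\|$.

Finally, $\|[Y,U^{-m}]\|\le m\|[Y,U]\|$ and $\|p(U)\|=\|B(S)\|\le1$. The product rule gives $\|[Y,B(S)]\|\le15\gamma m\|[Y,S]\|$. ∎

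*Proof of the upper bound in (4).* Write $B=B(S)$, and assume $g=\|[J_T]_{vu}\|>0$. Choose unit vectors $\phi_0$ supported at $u$ and $\psi_T$ supported at $v$ with $\psi_T^{\mathsf T}J_T\phi_0=g$. Define
$$\phi_t=D_tB\phi_{t-1},\qquad\psi_{t-1}=B^{\mathsf T}D_t\psi_t .$$
All these vectors have norm at most one. Since $(1-x)^2\le1-x^2$ on $[0,1]$,
$$\|(I-D_t)B\phi_{t-1}\|^2\le\|\phi_{t-1}\|^2-\|\phi_t\|^2,\qquad\|(I-D_t)\psi_t\|^2\le\|\psi_t\|^2-\|\psi_{t-1}\|^2.$$
Telescoping and the Cauchy–Schwarz inequality give
$$\sum_{t=1}^T\Big(\|(I-D_t)B\phi_{t-1}\|+\|(I-D_t)\psi_t\|\Big)\le2\sqrt T.\tag{13}$$

Consider the linear functional on $\mathbb R^{N\times N}$ given by
$$\Phi(Y)=\sum_t\psi_t^{\mathsf T}D_t[Y,B]\phi_{t-1}=\psi_T^{\mathsf T}[Y,J_T]\phi_0-\sum_t\psi_t^{\mathsf T}[Y,D_t]B\phi_{t-1}.$$
The two expressions agree by the product rule for commutators. The functional has three properties.

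1. By Lemma 1 and the first expression, $|\Phi(Y)|\le16\gamma KT\|[Y,S]\|$.
2. Since $[Y,D_t]=(I-D_t)Y-Y(I-D_t)$, the second expression and (13) give $|\Phi(Y)|\le(2+2\sqrt T)\|Y\|\le4\sqrt T\|Y\|$.
3. If $Y$ is diagonal, then $[Y,D_t]=0$ and $\Phi(Y)=g(Y_{vv}-Y_{uu})$.

By property 1, the Hahn–Banach theorem and trace duality, there is $W_0$ with $\|W_0\|_*\le16\gamma KT$ such that
$$\Phi(Y)=\operatorname{tr}(W_0[Y,S])=\operatorname{tr}(Y[S,W_0]).$$
Property 2 gives $\|[S,W_0]\|_*\le4\sqrt T$, and property 3 shows that $W_0/g$ is feasible. As $g\le1$,
$$\Gamma_{\gamma K}\le\frac{16T}{g^2}+\frac{16T}{g}\le\frac{32T}{g^2}.$$
The left side of (5) follows because $\Gamma_{\gamma K}\ge\max\{\Gamma_\infty,\Gamma_K/\gamma\}$. ∎

## Appendix B: Proof of Theorem 1, Lower Bound on the Gain

A *cascade* of length $T$ is a product $D_TB^{(T)}(S)\cdots D_1B^{(1)}(S)$. Here the $B^{(t)}$ are possibly rectangular banks with at most $K$ taps satisfying AS1, and the *masks* $D_t$ are diagonal with entries in $\{0,1\}$. We allow complex features, since splitting them into real and imaginary parts preserves norms and degrees. Cascades are contractions, and they can be composed and padded with identity steps.

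**Lemma 2.** *Every cascade of length $T$ is the restriction of $J_T$ to two groups of features, for some ungated ReLU GRNN with a constant input that satisfies AS1.*

*Proof.* Use $T+1$ groups of features, numbered from $0$. Let $B$ map group $t-1$ to group $t$ by $B^{(t)}$, with all other blocks zero. Then $\|B(\lambda)\|=\max_t\|B^{(t)}(\lambda)\|\le1$.

Let $D$ act as $D_t$ on group $t\ge1$ and as the identity on group $0$. Let $y$ be the diagonal of $2D-I$. Take $A(S)=I$, $z_0=\sigma(y)$ and $x_t=y-B(S)\sigma(y)$. The argument of $\sigma$ in (1) is then $y$ at every step, so $J_T=(DB(S))^T$. Its block from group $0$ to group $T$ is the cascade. ∎

We first solve the transport problem with two ideal operations. A *wave of duration $M$* is a unitary $\sum_je^{\mathrm it_jS}\otimes e_je_j^{\mathsf T}$ with all $|t_j|\le M$, where $j$ ranges over features. A *local unitary* is a matrix $\sum_je_je_j^{\mathsf T}\otimes\Lambda_j$ with all $\Lambda_j$ unitary, where $j$ ranges over nodes.

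**Lemma 3.** *Let $n=\lceil\sqrt{\Gamma_K}\,\rceil$. Some product of $24n$ waves of duration $Kn$ and at most $25n$ local unitaries maps a unit vector supported at $u$ to a unit vector supported at $v$.*

*Proof.* Let $W$ be an antisymmetric minimizer of (3), and set $\Delta=[S,W]$ and $M=Kn$. Then $\Delta$ is symmetric, $\|\Delta\|_*\le n$, and $\|W\|_*/M\le n$.

Define $\mathcal D_t(Y)=e^{\mathrm itS}Ye^{-\mathrm itS}-Y$. The derivative of $\mathcal D_t(-\mathrm iW)$ in $t$ is $e^{\mathrm itS}\Delta e^{-\mathrm itS}$. Integrating gives
$$\Delta=\mathcal D_M(-\mathrm iW/M)+\frac1M\int_0^M\mathcal D_t(-\Delta)\,dt.$$
By Carathéodory's theorem, the average is a convex combination of at most $N^2+1$ values of the integrand. Diagonalize the Hermitian matrices $-\mathrm iW/M$ and $-\Delta$. For negative eigenvalues, use the identity $\mathcal D_t(-\xi\xi^*)=\mathcal D_{-t}(\xi'\xi'^*)$ with $\xi'=e^{\mathrm itS}\xi$. We obtain
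$$\Delta=\sum_{j=1}^r\mathcal D_{t_j}(\xi_j\xi_j^*),\qquad|t_j|\le M,\qquad\sum_j\|\xi_j\|^2\le2n.\tag{14}$$

Let $\xi$ be the signal with features $\xi_1,\dots,\xi_r$, and let $\Omega$ be the wave with times $t_j$. The diagonal of (14) says that $\Omega\xi\oplus e_u$ and $\xi\oplus e_v$ have the same norm at every node, where $\oplus$ appends features. A local unitary therefore maps the first signal to the second.

Now append $p=8n$ features, on which $\Omega$ acts as the identity. Alternate $\Omega$ with this local unitary, using each appended feature once. The resulting product $U$ maps $\xi\oplus e_u^{\oplus p}$ to $\xi\oplus e_v^{\oplus p}$. For the unit vectors $\psi_w=p^{-1/2}(0\oplus e_w^{\oplus p})$, $w\in\{u,v\}$, it follows that
$$\|U\psi_u-\psi_v\|\le2\|\xi\|/\sqrt p\le1.$$
Thus $\phi=U\psi_u$ satisfies $\operatorname{Re}\psi_v^*\phi\ge1/2$. Since there are at least two features, some unit vector $\chi$ supported at $v$ satisfies $\chi^*\phi=1/2$ exactly. Then
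$$U(I-2\psi_u\psi_u^*)U^*(I-2\chi\chi^*)U\psi_u=(I-2\phi\phi^*)(\phi-\chi)=-\chi .$$
Both reflections on the left are local unitaries. The product has $3p=24n$ waves and $3p+2\le25n$ local unitaries. ∎

**Lemma 4.** *For $\ell\ge2$, every local unitary is within $\pi^2/\ell$ of a cascade of length $6\ell$.*

*Proof.* First consider a diagonal matrix $\Sigma$ with entries $\pm1$, which may depend on both node and feature. Pair each feature with an auxiliary feature initialized to zero. Repeat the following $\ell$ times: rotate every pair by $\pi/\ell$, then mask the auxiliary coordinate wherever $\Sigma$ is $+1$. Finally discard the auxiliary features.

Where $\Sigma$ is $-1$, this multiplies the coordinate by $-1$. Elsewhere it multiplies it by $\cos^\ell(\pi/\ell)\ge1-\pi^2/(2\ell)$. So $\Sigma$ is within $\pi^2/(2\ell)$ of a cascade of length $\ell+2$.

Next let $N'$ be the least power of two with $N'\ge N$. Let $h_1,\dots,h_{N'}$ be orthonormal Hadamard vectors with entries $\pm1/\sqrt{N'}$, where $h_1$ is positive. Define
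$$E=h_1\otimes I,\qquad\Sigma_j=\sqrt{N'}\operatorname{diag}(h_j)\otimes I,\qquad\bar\Lambda=\sum_{k=1}^Nh_kh_k^{\mathsf T}\otimes\Lambda_k .$$
Since $\Sigma_jE=h_j\otimes I$, we have $\Lambda_j=E^{\mathsf T}\Sigma_j\bar\Lambda\Sigma_jE$. The contractions $E$, $\bar\Lambda$ and $E^{\mathsf T}$ do not depend on the node $j$, so they are banks with one tap. Approximating the two sign matrices gives length $2\ell+7\le6\ell$ and error at most $\pi^2/\ell$. ∎

A short polynomial cannot reproduce a wave accurately at all frequencies at once. The next lemma first stores an estimate of the frequency in auxiliary features, and then expands around that estimate.

**Lemma 5.** *For $K\ge4$ and $\ell\ge1$, every wave of duration $K\ell$ is within $C/\ell$ of a cascade of length $90\ell$.*

*Proof.* By taking direct sums over features, it suffices to approximate $e^{\mathrm it\lambda}$ uniformly on $[-1,1]$, for $|t|\le K\ell$.

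Let $b(x)=1+\mathrm ix-x^2/2-\mathrm ix^3/6$. On $[-1,1]$ we have $|b(x)|^2=1-x^4/12+x^6/36\le1$ and $|b(x)-e^{\mathrm ix}|\le x^4/24$. With $q=5K\ell$, this gives
$$|b(x/q)^q-e^{\mathrm ix}|\le\frac{x^4}{24q^3}\qquad\text{for }|x|\le q.\tag{15}$$

Set $m=\lceil\sqrt q\,\rceil$ and $Z=\operatorname{diag}(0,\dots,m-1)$. Let $w$ be the unit vector with entries
$$w_k=\sqrt{\tfrac{2}{3m}}\,\big(1-\cos(2\pi k/m)\big),\qquad 0\le k<m,$$
and put $a=e^{\mathrm i\lambda Z}w$. Write the cyclic shift $(Va)_k=a_{(k+1)\bmod m}$ as $V=e^{\mathrm i\Theta}$, with $\Theta$ Hermitian and $\|\Theta\|\le\pi$.

Because $w_0=0$ and $w\ge0$, each entry of $(V-e^{\mathrm i\lambda}I)^2a$ is bounded in modulus by $|w_{k+2}-2w_{k+1}+w_k|$, with indices modulo $m$. These differences are at most $m^{-1/2}(2\pi/m)^2$. Also, $|x|\le3|e^{\mathrm ix}-1|$ for $|x|\le\pi+1$. By the spectral theorem,
$$a^*(\lambda I-\Theta)^4a\le81\,\|(V-e^{\mathrm i\lambda}I)^2a\|^2\le C/m^4.\tag{16}$$

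Consider the response
$$R(\lambda)=w^{\mathsf T}\,b\Big(\frac{-\lambda Z}q\Big)^q\,e^{\mathrm it\Theta}\,b\Big(\frac{t(\lambda I-\Theta)}q\Big)^q\,b\Big(\frac{\lambda Z}q\Big)^q\,w .$$
Every argument of $b$ is Hermitian with norm at most one. After absorbing the constant factors, $R$ is therefore a product of $3q$ cubic banks satisfying AS1. Grouping them $\lfloor(K-1)/3\rfloor\ge K/6$ at a time gives at most $90\ell$ banks with at most $K$ taps.

By (15), replacing the two outer powers by $e^{\mp\mathrm i\lambda Z}$ changes $R$ by at most $m^4/(12q^3)\le C/q$. Since $e^{\mathrm it\Theta}e^{\mathrm it(\lambda I-\Theta)}=e^{\mathrm it\lambda}I$, the remaining error is
$$\Big|a^*e^{\mathrm it\Theta}\Big(b\big(t(\lambda I-\Theta)/q\big)^q-e^{\mathrm it(\lambda I-\Theta)}\Big)a\Big|\le\frac{t^4}{24q^3}\,a^*(\lambda I-\Theta)^4a\le\frac Cq,$$
by the spectral theorem, (15) and (16). ∎

*Proof of the lower bound in (4).* We have $n\ge2$ and $n^2\le4\Gamma_K$. If $T<2310n^2$, the claim is trivial for large enough $C$.

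Otherwise let $\ell=\lfloor T/(2310n)\rfloor\ge n$. Replace the factors of Lemma 3 by the cascades of Lemmas 4 and 5. The total length is at most $24n\cdot90\ell+25n\cdot6\ell=2310n\ell\le T$. All factors are contractions, so the errors add up to at most $Cn/\ell\le C\Gamma_K/T$. Pad the cascade to length $T$ and apply Lemma 2. The right side of (5) follows by taking $T=\lceil2C\Gamma_K\rceil$. ∎

## Appendix C: Proofs of Propositions 1 and 2

In both proofs, $u=v_0,\dots,v_d=v$ denotes the path and $s_k$ the weight of its $k$th edge.

*Proof of Proposition 1.* For feasible $W$ we have $\operatorname{tr}(P[S,W])=\operatorname{tr}([P,S]W)=0$. Hence
$$|F_{vv}-F_{uu}|=|\operatorname{tr}((F-P)[S,W])|\le\|F-P\|\,\|[S,W]\|_*,$$
which is (6).

The diagonal of $[S,e_{v_{k-1}}e_{v_k}^{\mathsf T}]$ is $s_k(e_{v_k}-e_{v_{k-1}})$. So $W=\sum_ke_{v_{k-1}}e_{v_k}^{\mathsf T}/s_k$ is feasible. It satisfies $\|W\|_*\le d/s$ and $\|[S,W]\|_*\le2d/s$. Since $d/s\ge1$, we get $\Gamma_K\le5d^2/s^2$. ∎

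*Proof of Proposition 2.* Let $\ell=\lceil\pi/(2s)\rceil$ and $\alpha=\pi/(2\ell)$, so that $\sin\alpha\le s$. Use one complex feature and the cubic response
$$B(\lambda)=(\cos\alpha+\mathrm i\lambda)(1-\mu/2),\qquad\mu=\lambda^2-\sin^2\alpha .$$
On $[-1,1]$,
$$|B(\lambda)|^2=(1+\mu)(1-\mu/2)^2=1-\mu^2(3-\mu)/4\le1.$$
Moreover, $B(\pm\sin\alpha)=e^{\pm\mathrm i\alpha}$.

During the $k$th block of $\ell$ steps, set the gate of the $k$th edge to $\sin\alpha/|s_k|$ and all other gates to zero. On the endpoints of that edge, the filter acts as $e^{\pm\mathrm i\alpha\Xi}$, where $\Xi$ exchanges the two nodes and the sign is that of $s_k$. Its $\ell$th power is $\pm\mathrm i\Xi$. Each block thus moves the signal across one edge without loss. ∎

## Appendix D: Proof of Theorem 2

**Lemma 6.** *Let $F_1\succeq\dots\succeq F_m$ be diagonal projections, and suppose that $F=\sum_kF_k$ satisfies $F_{uu}=0$ and $F_{vv}=m$. Let $P_1\succeq\dots\succeq P_m$ be orthogonal projections such that*
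$$\Big\|\sum_{k=1}^m(F_k-P_k)\,e^{\theta(kI-F)}\Big\|\le6\qquad\text{for all }\theta\ge0.\tag{17}$$
*Let $J=D_TL_T\cdots D_1L_1$, where the $D_t$ are as in (2) and the $L_t$ are contractions commuting with every $P_k$. Then*
$$\|[J]_{vu}\|\le3\exp\big(-m^2/(1152T+24m)\big).$$

*Proof.* Put $P=\sum_kP_k$ and $M=e^{\theta P}e^{-\theta F}$, with $0\le\theta\le1/12$. The projections are nested, so
$$e^{\theta P}=I+(1-e^{-\theta})\sum_ke^{\theta k}P_k,$$
and the same formula holds for $F$. Subtracting the two and using (17) gives $\|M-I\|\le6\theta$. In particular, $\|M\|\le3/2$ and $\|M^{-1}\|\le2$.

Let $\Pi$ be a diagonal projection. It commutes with $F$, so $\Pi'=e^{\theta P}\Pi e^{-\theta P}=M\Pi M^{-1}$. For any $Y$ and any orthogonal projection $\Pi$ we have $\|[Y,\Pi]\|=\frac12\|[Y,2\Pi-I]\|\le\|Y\|$. Therefore
$$\|\Pi'-\Pi\|=\|[M-I,\Pi]M^{-1}\|\le12\theta.$$
Relative to its range and the orthogonal complement, the idempotent $\Pi'$ has the form $\left(\begin{smallmatrix}I&Z\\0&0\end{smallmatrix}\right)$. Here $\|Z\|=\|\Pi'-\Pi'^{\mathsf T}\|\le24\theta$. Hence
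$$\|\Pi'\|\le\sqrt{1+576\theta^2}\le e^{288\theta^2}.$$
Each $D_t$ is a convex combination of diagonal projections, so the same bound holds for $e^{\theta P}D_te^{-\theta P}$.

The $L_t$ commute with $e^{\theta P}$. It follows that
$$e^{\theta m}\|[J]_{vu}\|\le\|e^{\theta F}Je^{-\theta F}\|=\|M^{-1}e^{\theta P}Je^{-\theta P}M\|\le3e^{288\theta^2T}.$$
Choose $\theta=m/(576T+12m)$, for which $288\theta^2T\le\theta m/2$. ∎

*Proof of (9).* Let $v_0,\dots,v_d$ be the path from the root to $v$. For $1\le k\le d$, let $F_k$ project onto signals supported on the subtree rooted at $v_k$. Let $R_k$ project onto those among them that are constant on each level, and set $P_k=F_k-R_k$.

The matrix $I-P_k$ is the average of the automorphisms that fix all nodes outside this subtree. These groups are nested, so the $P_k$ are nested. They commute with every map that commutes with the automorphisms, and in particular with $B(S)$.

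It remains to check (17). The entries of $R_k$ are nonnegative, and the diagonal of $F$ is at least $k$ on its support. Hence, entrywise,
$$0\le\sum_kR_ke^{\theta(kI-F)}\le\sum_kR_k .$$
The matrix on the right is block diagonal over levels. On level $j$ it equals $\sum_{k=1}^jr_kr_k^{\mathsf T}$, where $r_k$ is the normalized indicator of the level-$j$ nodes of the $k$th subtree. The Gram matrix of these vectors has entries $2^{-|k-k'|/2}$, so its row sums are at most $3+2\sqrt2<6$. This proves (17), and Lemma 6 with $m=d$ gives (9). ∎

*Proof of (10).* Let $\ell=\lfloor T/d\rfloor\ge2$ and $\beta=3\tan(\pi/(2\ell))\le6/\ell$. Use one complex feature and $B(\lambda)=(1+\mathrm i\beta\lambda)/\sqrt{1+\beta^2}$, which satisfies AS1.

During the $k$th block of $\ell$ steps, open only the gates of $v_{k-1}$ and $v_k$. On signals supported on this pair, one step acts as
$$\frac{I+\mathrm i\tan(\pi/(2\ell))\,\Xi}{\sqrt{1+\beta^2}}=c\,e^{\mathrm i\pi\Xi/(2\ell)},\qquad c\ge(1+\beta^2)^{-1/2},$$
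where $\Xi$ exchanges the two nodes. Each block thus moves the signal across one edge. In the remaining $T-\ell d$ steps, open only the gate of $v$. Since $\ell\ge T/(2d)$, the gain is at least
$$(1+\beta^2)^{-T/2}\ge e^{-18T/\ell^2}\ge e^{-72d^2/T}.\qquad∎$$

## Appendix E: Proofs of Theorem 3 and Proposition 3

**Lemma 7 (Loring and Sørensen [21]).** *For every $\eta>0$ there is $\delta>0$, independent of the dimension, with the following property. If $Y,Z$ are real symmetric contractions with $\|[Y,Z]\|\le\delta$, then there are commuting real symmetric $Y',Z'$ with $\|Y-Y'\|\le\eta$ and $\|Z-Z'\|\le\eta$.*

*Proof of Theorem 3.* Let $\eta=\varepsilon/132$, take $\delta$ from Lemma 7, and fix an integer $L\ge\max\{2,2/\delta\}$. Let $\rho(j)$ be the distance from $u$ to node $j$. For $k\ge0$, let $F_k$ project onto the nodes with $\rho(j)\ge kL$.

We first construct, for each $k\ge1$, an orthogonal projection $P_k$ with
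$$F_{k+1}\preceq P_k\preceq F_k,\qquad\|[P_k,S]\|\le33\eta.\tag{18}$$
Let $Y$ be diagonal with entries $\min\{1,\max\{0,\rho(j)/L-k\}\}$. The matrix $S$ is block tridiagonal with respect to the level sets of $\rho$. So $[Y,S]$ consists of two block diagonals, each of norm at most $1/L$. Lemma 7 gives commuting $Y',S'$ within $\eta$ of $Y,S$. Let $P'$ be the spectral projection of $Y'$ on $[1/2,\infty)$. Then $\|[P',S]\|=\|[P',S-S']\|\le\eta$.

Put $E_0=I-F_k$, $E_1=F_{k+1}$ and $E=F_k-F_{k+1}$. We have $YE_0=0$ and $(I-Y)E_1=0$. Also, $P'\preceq4Y'^2$ and $I-P'\preceq4(I-Y')^2$. Hence $\|P'E_0\|\le2\eta$ and $\|(I-P')E_1\|\le2\eta$. For $P''=E_1+EP'E$,
$$P'-P''=P'E_0+(P'-I)E_1+E_0P'E+E_1(P'-I)E,$$
so $\|P'-P''\|\le8\eta$. The spectrum of $P''$ is then within $8\eta$ of $\{0,1\}$. Its spectral projection $P_k$ on $[1/2,\infty)$ therefore satisfies $\|P_k-P'\|\le16\eta$. It vanishes on the range of $E_0$ and is the identity on the range of $E_1$. This proves (18).

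By (18), the $P_k$ are nested and vanish for large $k$. Set $P_0=I$ and $\Pi_k=P_k-P_{k+1}$, and define
$$\tilde S=\sum_{k\ge0}\Pi_kS\Pi_k .$$
This is a real symmetric contraction that commutes with every $P_k$. Since $\Pi_k\preceq F_k-F_{k+2}$, the block $\Pi_jS\Pi_k$ vanishes when $|j-k|\ge3$. For $j>k$, its norm is at most $\|P_jS(I-P_j)\|\le33\eta$. Thus $S-\tilde S$ consists of four block diagonals of norm at most $33\eta$ each, and $\|S-\tilde S\|\le\varepsilon$.

We have $P_1e_u=0$, and $P_1e_v=e_v$ because $d\ge2L$. Every polynomial in $\tilde S$ therefore has a zero $(v,u)$ entry, which gives $G_T^{\rm time}=0$.

Next let $F=\sum_{k=1}^mF_k$ and $P=\sum_{k=1}^mP_k$. The projections $F_k-P_k\preceq F_k-F_{k+1}$ are mutually orthogonal, and $F$ equals $k$ on the range of the $k$th one. So the matrix in (17) equals $F-P$ and has norm at most one. Lemma 6 gives the bound on $G_T^{\rm node}$. By (6) we have $\Gamma_\infty\ge m^2$, and Appendix A gives $\tau^{\rm node}\ge m^2/128$.

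Finally, if $s\ge2\varepsilon$, the weights of $\tilde S$ on the given path have modulus at least $s/2$. Theorem 1 and Propositions 1 and 2 then give (12). ∎

*Proof of Proposition 3.* Let $S$ be the perturbed GSO and $a_{jk}=\sup_{t\in\mathbb R}|[e^{-\mathrm itS}]_{jk}|$. We use the dynamical localization theorem of Kunz and Souillard [25], in the finite-volume form of [26, Def. 3.1 and Sec. 4]. It states that, on a uniform path with i.i.d. diagonal entries having a bounded and compactly supported density,
$$\mathbb E\,a_{jk}\le c_1e^{-c_2|j-k|},$$
with $c_1,c_2>0$ independent of the length of the path.

For the edge joining $l-1$ and $l$, let $y_l=\sum_{j<l\le k}(k-j)a_{jk}$. Then $\mathbb E\,y_l\le c_3$ for a constant $c_3=c_3(\varepsilon)$. Call the edge *good* if $y_l\le b$, where $b=2c_3/\delta$. By Markov's inequality, each edge is bad with probability at most $\delta/2$. A second application shows that at least $d/2$ edges are good with probability at least $1-\delta$.

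Let $F$ be diagonal, with $F_{jj}$ equal to the number of good edges between nodes $0$ and $j$. Fix $j$. A node $k>j$ contributes to $\sum_ka_{jk}|F_{kk}-F_{jj}|$ only if it lies beyond the first good edge $l$ to the right of $j$. These contributions total at most $y_l\le b$, and the same holds on the left. The matrix $(a_{jk})$ is symmetric, so the Schur test gives $\|[F,e^{-\mathrm itS}]\|\le2b$ for all $t$.

The long-time average $P$ of $e^{\mathrm itS}Fe^{-\mathrm itS}$ commutes with $S$ and satisfies $\|F-P\|\le2b$. On the event above, (6) gives $\Gamma_\infty(0,d)\ge d^2/(16b^2)$. The upper bound in (4) completes the proof. ∎
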